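# Amplifying a Barren Landscape Can Require a Budget of Nearly √m Uses per Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadgets inserted into a parameterized quantum circuit can turn an exponentially small loss variance into a large one. We ask how much of the new variance can follow the original loss, measured by the new variance times the squared correlation of the two losses at uniformly random angles. Modifications may use arbitrary ancillas, channels and measurements. The only limit is that each original angle enters at most $q$ rotations.

For $q\le2$, this *aligned variance* never exceeds the original variance, for every Clifford-plus-rotation circuit with stabilizer input and a Pauli observable. The same holds for each partial derivative. For a rotation layer on $|0^n\rangle$ followed by a 2-design, it is $e^{-\Omega(n/q^2)}$ if the modification keeps the two parts in order.

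Our main result allows any order. For sufficiently large $m/n$ and $m\le\mathrm{poly}(n)$, we construct $n$-qubit, $m$-parameter circuits with variance $2^{-n}$ and bounded kurtosis whose aligned variance is superpolynomially small for all $q\le\sqrt m/\log^2n$. This is tight up to logarithms. With $q=\lceil\sqrt m\rceil$ and fixed gates of unrestricted size, every landscape of bounded kurtosis admits constant aligned variance.

## I. Introduction

Variational quantum algorithms minimize the expectation value $L(\theta)$ of an observable at the output of a parameterized quantum circuit (PQC). Many PQCs have a barren plateau: at random angles, $L$ and its derivatives have variance exponentially small in the number $n$ of qubits [1,2]. Resolving a descent direction then takes exponentially many measurements.

One family of remedies keeps the circuit and inserts non-unitary operations [3,4]. Chen, Shao, Liu and Wei [5] give a general version for circuits of Clifford gates and Pauli rotations. Their modified PQC (MPQC) contains a layer of ancilla gadgets and reduces to the original circuit when the gadget angles vanish. Under locality and light-cone conditions its loss has inverse-polynomial variance. Further gadgets "activate" a chosen parameter by giving it inverse-polynomial gradient variance.

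Some limitations are known. The closest work is by Shirgure, Kökcü and Niu [6]. They show that original parameters stay untrainable if the new loss is pointwise exponentially close to the old one, or if they lie in a gadget-free stretch that forms a 2-design. They suggest inserting gadgets densely. Post-processing concentrated measurement outcomes does not help [7], and black-box access to a circuit is subject to search lower bounds [8].

None of these results excludes the most desirable improvement of Ref. [5]. Gadgets tailored to the circuit and placed between all of its gates might produce a *magnified copy* of the original landscape. Such a loss would be far from $L$ pointwise, yet its gradients would point the right way. Can gadgets do this?

In this work we show that the answer depends on how often each angle is used. With one or two uses, no magnification is possible in the Clifford-plus-rotation setting with stabilizer input and a Pauli observable (Theorem 1). In that setting, the variance gained by an MPQC over a barren circuit is exponentially weakly correlated with the original loss. For a rotation layer followed by a 2-design, order-preserving modifications need $\Omega(\sqrt{n/\log n})$ uses (Theorem 2).

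Our main result removes the restriction on order (Theorem 3). For a block of $m$ random commuting rotations on $r$ qubits, we show that $q$ uses of each angle amplify no better than a bounded polynomial of degree $8q^2$ in $2^r$ *independent* phases. This holds for $q$ up to about $\sqrt{m/r}$. A construction based on phase estimation (Theorem 4) shows that this range is optimal up to a logarithm.

We use the polynomial method [9] and the reduction of second moments to Clifford angles [5,10]. Theorem 2 borrows the weighted norm behind privacy amplification and the pretty good measurement [11]. The equivalence classes in Theorem 3 adapt the sum-of-squares lower bounds of Grigoriev and Schoenebeck [12], with the restricted isometry property [13] in place of expansion. A similar relation between $q$ and $q^2$ appears in gate superreplication [14]. The probe state in Theorem 4 is from Ref. [15].

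## II. Modified circuits and aligned variance

A PQC $\mathcal C(\theta)$ consists of fixed gates and Pauli rotations $R_{P_j}(\theta_j)=e^{-i\theta_jP_j/2}$, one for each of its $m$ angles. Its loss is
$$L(\theta)=\operatorname{tr}[O\,\mathcal C(\theta)\rho\,\mathcal C(\theta)^\dagger].$$
We call it a *Clifford-plus-rotation circuit* if all fixed gates are Clifford, as in Ref. [5]. Angles are independent and uniform on $[0,2\pi)$, and logarithms have base 2.

**Definition 1.** A *$q$-use loss* is the expectation value $f(\theta)$ of an observable of norm at most 1 at the output of a finite-dimensional quantum circuit in which each $\theta_j$ enters only through at most $q$ rotations $R_P(\pm\theta_j)$. The input state, the other channels, the axes $P$ and the order of the gates are arbitrary but independent of $\theta$.

The modified circuit may depend on the full description of $\mathcal C$, $\rho$ and $O$, and its size is unlimited. Resets, noise, feedforward and non-Clifford gates are allowed. When $\|O\|\le1$, every MPQC of Ref. [5], with or without activation, gives a 1-use loss at each setting of its gadget angles.

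**Definition 2.** For nonconstant $L$, the *aligned variance* of $f$ is
$$\mathcal A(f,L)=\frac{\operatorname{Cov}(f,L)^2}{\operatorname{Var}L}=\operatorname{Var}(f)\,\operatorname{Corr}(f,L)^2 .$$
We write $\mathcal A_q(L)$ for its supremum over $q$-use losses. The *gain* of $f$ is $\operatorname{Cov}(f,L)/\operatorname{Var}L$. The *kurtosis* of $L$ is $\kappa=\mathbb E(L-\mathbb EL)^4/(\operatorname{Var}L)^2$.

Thus $\mathcal A$ is the part of the variance of $f$ explained by regression on $L$. It is at least inverse-polynomial exactly when both $\operatorname{Var}f$ and $|\operatorname{Corr}(f,L)|$ are. Our upper bounds hold at every fixed setting of any additional gadget angles. By averaging covariances, they also hold when those angles are drawn independently of $\theta$.

## III. Absence of amplification with two uses

The first theorem holds for every depth and architecture. Its proof is in Appendix B.

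**Theorem 1.** Let $\mathcal C$ be a Clifford-plus-rotation circuit with a stabilizer input. Let $O=\sum_\alpha c_\alpha P_\alpha$, and let $L_\alpha$ be the loss for the Pauli term $P_\alpha$. Every 2-use loss $f$ satisfies
$$\mathcal A(f,L)\le\sum_\alpha\operatorname{Var}L_\alpha ,\qquad 
\mathcal A(\partial_jf,\partial_jL)\le\sum_\alpha\operatorname{Var}\partial_jL_\alpha ,$$
whenever the left-hand sides are defined. For a single Pauli observable, $f=L$ gives equality.

Consider an MPQC with stabilizer input and a Pauli observable. Theorem 1 of Ref. [5] gives its loss $f$ variance at least $(\tau/4)^K$, where $\tau$ is a constant of the gadget and $K=O(\log n)$ is the light-cone size. Therefore
$$\operatorname{Corr}(f,L)^2\le(4/\tau)^K\operatorname{Var}L .$$
Likewise, a parameter activated as in their Theorem 3 has
$$\operatorname{Corr}(\partial_jf,\partial_jL)^2\le \mathrm{poly}(n)\operatorname{Var}\partial_jL .$$
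Both correlations are exponentially small on a barren plateau, and no other choice or placement of gadgets avoids this.

The restriction to two uses cannot be relaxed. For a pure input and a Pauli observable, one round of amplitude amplification [16] uses each angle three times and yields $f=3L-4L^3$. Its gain tends to 3 on the example of Section V.

## IV. Scrambling circuits

Let $\mathcal C(\theta,\eta)=W(\eta)\bigotimes_{j=1}^nR_Y(\theta_j)$ act on $|0^n\rangle$, and let $O\neq0$ be traceless. Expand in Pauli words,
$$W(\eta)^\dagger OW(\eta)=\sum_{Q\ne I}a_Q(\eta)Q .$$
Call $W$ *$\Gamma$-scrambling* if $\mathbb Ea_Q=0$ for all $Q$ and the matrix $(\mathbb E\,a_Qa_{Q'})$ has condition number at most $\Gamma$. A unitary 2-design is 1-scrambling.

Call a modification *two-stage* if all gates that depend on $\theta$ precede all gates that depend on $\eta$. Replacing each gate in place by a gadget always gives a two-stage modification.

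**Theorem 2.** Suppose $W$ is $\Gamma$-scrambling. Let $f$ come from a two-stage modification that uses each $\theta_j$ at most $q$ times and uses $\eta$ arbitrarily often. Then
$$\mathcal A(f,L)\le\Gamma\cos^{2n}\!\frac{\pi}{2q+4}\le\Gamma\exp\!\Big(-\frac{\pi^2n}{(2q+4)^2}\Big).$$

The proof is in Appendix C. For $\Gamma\le\mathrm{poly}(n)$, inverse-polynomial aligned variance therefore requires $q=\Omega(\sqrt{n/\log n})$.

## V. Modifications of arbitrary order

A general modification can run the circuit backward, revisit gates, or adapt early gadgets to what it has learned about later angles. To cover these strategies, consider a block of commuting rotations on $r$ qubits,
$$D(\theta)=\prod_{j=1}^mR_{Z^{v_j}}(\theta_j),\qquad v_j\in\mathbb F_2^r ,$$
where $Z^v$ is the product of $Z$ operators on the support of $v$. Up to a global phase, $D(\theta)|x\rangle=e^{ib(x)\cdot\theta}|x\rangle$. Here $b(x)\in\{0,1\}^m$ has entries $v_j\cdot x \bmod 2$.

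For integer vectors $c$ indexed by $x\in\mathbb F_2^r$, define
$$Bc=\sum_xc_x\,b(x)\in\mathbb Z^m,\qquad \Lambda_s=\Big\{c:\ \sum_xc_x=0,\ \|c\|_1\le s\Big\}.$$

**Definition 3.** The block is *$q$-spreading* if $\|c\|_1\le8\|Bc\|_\infty^2$ for every $c\in\Lambda_{16q^2}$.

**Lemma 1.** There are absolute constants $C_0,r_0$ with the following property. If $r\ge r_0$ and $m\ge C_0\,r\,q^2\log^2(2q)$, then independent uniform $v_j$ give a $q$-spreading block with probability at least $1/2$.

**Theorem 3.** Let $D$ be $q$-spreading, and let $L(\theta)=\operatorname{tr}[OD(\theta)\rho D(\theta)^\dagger]$ for any $r$-qubit state $\rho$ and observable $O$. Every $q$-use loss satisfies
$$|\operatorname{Cov}(f,L)|\le96\,q^4\,\|O\|\max_x\langle x|\rho|x\rangle .$$
For $\rho=|+\rangle\langle+|^{\otimes r}$ and $O=X_1$, one has $\mathbb EL=0$, $\operatorname{Var}L=2^{-r}$ and $\kappa\le3$. The gain is then at most $96q^4$, and
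$$\mathcal A_q(L)\le10^4q^8\,2^{-r}.$$

Both statements are proved in Appendix D. Since $\rho$ and $O$ are arbitrary, the covariance bound also applies to such a block inside a larger circuit on the same qubits, with the other angles held fixed.

## VI. Strategy to amplify, and the threshold

The next theorem, proved in Appendix E, shows that more uses eventually succeed.

**Theorem 4.** Let $L$ be the nonconstant loss of any PQC, with kurtosis $\kappa$. For any positive integers $q_1,\dots,q_m$, there is a loss $f$ that uses each $\theta_j$ at most $q_j$ times, in any prescribed order, and has positive covariance with $L$ and
$$\mathcal A(f,L)\ge\kappa^{-1}\exp\Big(-40\sum_jq_j^{-2}\Big).$$
In particular, $\mathcal A_q(L)\ge\kappa^{-1}e^{-40m/q^2}$. The fixed gates of this construction may have exponential size.

Some hypothesis like bounded kurtosis is necessary. For $L=\prod_j\cos\theta_j$, every function $|f|\le1$ has $\mathcal A(f,L)\le(\mathbb E|L|)^2/\mathbb EL^2=(8/\pi^2)^m$, whatever $q$ is.

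When $\kappa$ is bounded, Theorem 4 shows that the exponent $n/q^2$ in Theorem 2 has the right order: give the angles $\eta$ a large budget.

It also locates a transition in the $X_1$ example of Theorem 3. With $v_j$ chosen by Lemma 1, the best gain is
$$\le 96q^4\quad\text{if } q\log(2q)\le\sqrt{m/(C_0r)},\qquad\qquad \ge 2^{0.4r}/\sqrt3\quad\text{if } q\ge20\sqrt{m/r}.$$
For $m\le\mathrm{poly}(r)$, the gain thus passes from polynomial to exponential within a logarithmic factor in $q$.

Combining two blocks determines the worst-case budget.

**Corollary 1.** There are absolute constants $C,c>0$ with the following property. For all $n\ge C$, $m\ge Cn$ and $q\ge1$, there is a Clifford-plus-rotation circuit with input $|0^n\rangle$, $m$ parameters and a Pauli observable of weight two, such that $\operatorname{Var}L=2^{-n}$, $\kappa\le9$, and
$$\tfrac19\,e^{-40m/q^2}\ \le\ \mathcal A_q(L)\ \le\ Cq^8\exp\Big(-c\min\Big\{n,\frac{m}{q^2\log^2(2q)}\Big\}\Big).$$
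Moreover, $\mathcal A(\partial_jf,\partial_jL)=\mathcal A(f,L)$ for every $q$-use $f$ and every angle on which $L$ depends.

For $Cn\le m\le\mathrm{poly}(n)$, take $q=\lfloor\sqrt m/\log^2n\rfloor$. The upper bound is then $n^{-\Omega(\log n)}$, and it also covers all smaller budgets. On the other hand, $q=\lceil\sqrt m\rceil$ gives constant aligned variance for every landscape of bounded kurtosis. Over such landscapes, the worst-case budget is $\widetilde\Theta(\sqrt m)$.

## VII. Conclusions and discussions

Large variance is cheap to add to a barren circuit, but variance aligned with the original loss is not. For Clifford-plus-rotation circuits with stabilizer input and a Pauli observable, the original circuit is already optimal among all 2-use modifications. In the worst case over landscapes of bounded kurtosis, nearly $\sqrt m$ uses are necessary even with unlimited ancillas and computation.

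These results concern correlation at uniformly random angles. They do not exclude a surrogate loss that is uncorrelated with $L$ and still leads to a good minimum. They also do not cover circuits whose gates are arbitrary classically computed functions of $\theta$. Two questions remain open: whether Theorem 2 survives without the two-stage condition, and whether the gain $O(q^4)$ in Theorem 3 can be lowered to $O(q)$.

# Supplemental Material

## Appendix A: Technical preliminaries

We write $\hat g(w)=\mathbb E[g(\theta)e^{-iw\cdot\theta}]$ for Fourier coefficients.

**Lemma A.1.** Every $q$-use loss has the form $f(\theta)=\langle\Psi(\theta)|M|\Psi(\theta)\rangle$, where $M$ is Hermitian, $\|M\|\le1$, and
$$|\Psi(\theta)\rangle=\sum_{k\in\{0,\dots,q\}^m}e^{ik\cdot\theta}|\psi_k\rangle$$
is a unit vector for every $\theta$.

*Proof.* Purify the input and all fixed channels. Up to a global phase, each rotation $R_P(\pm\theta_j)$ equals $\Pi+e^{i\theta_j}(I-\Pi)$ for a projector $\Pi$. Multiplying out gives the claim. ∎

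In particular, $f$ has trigonometric degree at most $q$ in each angle, and the original loss $L$ has degree at most 1. Define
$$L^{(j)}(\theta)=\tfrac12\big[L(\theta)-L(\theta+\pi e_j)\big].$$
As a function of $\theta_j$, the loss has the form $\alpha+\beta\cos\theta_j+\gamma\sin\theta_j$. Hence $L^{(j)}=-\partial_j^2L$. Derivatives have mean zero, and integration by parts gives
$$\operatorname{Cov}(\partial_jf,\partial_jL)=\mathbb E[fL^{(j)}],\qquad \operatorname{Var}\partial_jL=\mathbb E[(L^{(j)})^2].\tag{A1}$$

## Appendix B: Proof of Theorem 1

Let $\mathbb E_G$ denote the average over the grid $G=\{0,\frac\pi2,\pi,\frac{3\pi}2\}^m$. The four-point average of $e^{ik\theta}$ vanishes for $1\le|k|\le3$. So $\mathbb E_G=\mathbb E$ on trigonometric polynomials of degree at most 3 in each angle. On $G$ the circuit is Clifford, and therefore $L_\alpha\in\{0,\pm1\}$.

We consider two choices of functions $\ell_\alpha$, and show that each takes values in $\{0,\pm1\}$ on $G$.

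1. Let $\ell_\alpha=L_\alpha-\mathbb EL_\alpha$. Propagate $P_\alpha$ backward through the circuit. It remains a fixed signed Pauli word until it first meets an anticommuting rotation. If it meets none, then $\ell_\alpha=0$. Otherwise, adding $\pi$ to that rotation's angle reverses the sign of $L_\alpha$. Then $\mathbb EL_\alpha=0$ and $\ell_\alpha=L_\alpha$.

2. Let $\ell_\alpha=L_\alpha^{(j)}$. At a grid point, the operator propagated back to gate $j$ is a signed Pauli word. Adding $\pi$ to $\theta_j$ conjugates it by $P_j$, so $L_\alpha(\theta+\pi e_j)=\pm L_\alpha(\theta)$. Hence $\ell_\alpha(\theta)\in\{0,L_\alpha(\theta)\}$.

In both cases $\Pr_G[\ell_\alpha\ne0]=\mathbb E_G\ell_\alpha^2=\mathbb E\ell_\alpha^2$. Put $\ell=\sum_\alpha c_\alpha\ell_\alpha$. The product $f\ell$ has degree at most 3 in each angle, and $|f|\le1$. By Cauchy–Schwarz and a union bound,
$$(\mathbb E[f\ell])^2=(\mathbb E_G[f\ell])^2\le\mathbb E_G[\ell^2]\,\Pr\nolimits_G[\ell\ne0]\le\mathbb E[\ell^2]\sum_\alpha\mathbb E\ell_\alpha^2 .$$
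The first choice gives the bound for the loss. The second, with (A1), gives the bound for the derivative. Equality for a single Pauli observable follows from $\mathcal A(g,g)=\operatorname{Var}g$. ∎

## Appendix C: Proof of Theorem 2

Let $x_Q(\theta)$ be the expectation of $Q$ in the state $\bigotimes_jR_Y(\theta_j)|0\rangle$. Then $L=\sum_{Q\ne I}a_Q(\eta)x_Q(\theta)$ has mean zero. Summing over all Pauli words, including $I$,
$$\sum_Qx_Q(\theta)x_Q(\theta')=2^n\prod_j\cos^2\frac{\theta_j-\theta_j'}2 .\tag{C1}$$
Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $(\mathbb E\,a_Qa_{Q'})$. Setting $\theta'=\theta$ in (C1) gives $\operatorname{Var}L\ge\mu_-(2^n-1)$.

By the two-stage condition, $f=\langle\Psi(\theta)|M(\eta)|\Psi(\theta)\rangle$, with $\Psi$ as in Lemma A.1 and $\|M(\eta)\|\le1$. Define
$$\omega=\mathbb E_\theta|\Psi\rangle\langle\Psi|,\qquad S_Q=\omega^{-1/4}\,\mathbb E_\theta\big[x_Q|\Psi\rangle\langle\Psi|\big]\,\omega^{-1/4}.$$
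Inverses are taken on the support of $\omega=\sum_k|\psi_k\rangle\langle\psi_k|$, which contains every $\Psi(\theta)$. Then
$$\operatorname{Cov}(f,L)=\mathbb E_\eta\operatorname{tr}\Big[\omega^{1/4}M(\eta)\omega^{1/4}\sum_{Q\neq I}a_Q(\eta)S_Q\Big].$$
Hölder's inequality for Schatten norms gives $\|\omega^{1/4}M\omega^{1/4}\|_2\le\|\omega^{1/4}\|_4^2=1$. Hence
$$\operatorname{Cov}(f,L)^2\le\mathbb E_\eta\Big\|\sum_{Q\ne I}a_QS_Q\Big\|_2^2\le\mu_+\sum_{Q\ne I}\|S_Q\|_2^2 .\tag{C2}$$

Put $u_{\theta'}(\theta)=\langle\Psi(\theta')|\omega^{-1/2}|\Psi(\theta)\rangle$. By (C1),
$$\sum_Q\|S_Q\|_2^2=2^n\,\mathbb E_{\theta'}\mathbb E_\theta\Big[|u_{\theta'}(\theta)|^2\prod_j\cos^2\frac{\theta_j-\theta'_j}2\Big].$$
For fixed $\theta'$, the function $u_{\theta'}$ has frequencies in $\{0,\dots,q\}^n$, and $\mathbb E_\theta|u_{\theta'}|^2=1$.

After translating $\theta$ by $\theta'$, the inner expectation is the quadratic form of $J^{\otimes n}$ on the unit vector of Fourier coefficients of $u_{\theta'}$. Here $J$ is the $(q+1)\times(q+1)$ tridiagonal matrix with diagonal entries $1/2$ and adjacent entries $1/4$. Its eigenvalues are $\frac12\big(1+\cos\frac{\pi l}{q+2}\big)$ for $1\le l\le q+1$, so its norm is $\beta=\cos^2\frac\pi{2q+4}$.

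Thus $\sum_Q\|S_Q\|_2^2\le2^n\beta^n$. Since $\|S_I\|_2^2=1$, (C2) yields
$$\mathcal A(f,L)\le\frac{\mu_+}{\mu_-}\cdot\frac{2^n\beta^n-1}{2^n-1}\le\Gamma\beta^n .$$
The last inequality of the theorem follows from $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$. ∎

## Appendix D: Proof of Theorem 3

### 1. Random blocks are spreading (Lemma 1)

We use the following consequence of Theorem 3.7 of Haviv and Regev [13], applied to the Walsh–Hadamard matrix. Write $\check c(v)=\sum_xc_x(-1)^{v\cdot x}$. For sufficiently large $r$ and $s\le2^r$, there is $m_0=O(r\,s\log^2s)$ such that independent uniform $v_1,\dots,v_{m_0}$ satisfy, with probability at least $1/2$,
$$\frac1{m_0}\sum_{j\le m_0}|\check c(v_j)|^2\ge\tfrac12\|c\|_2^2\quad\text{for all $c$ with at most $s$ nonzero entries.}$$

Take $s=\min\{16q^2,2^r\}$, increased to an absolute constant if necessary. For suitable $C_0$ we have $m\ge m_0$.

A vector $c\in\Lambda_{16q^2}$ has at most $s$ nonzero entries. It is integral, so $\|c\|_2^2\ge\|c\|_1$. Since $b(x)_j=\frac12\big(1-(-1)^{v_j\cdot x}\big)$ and $\sum_xc_x=0$, we have $(Bc)_j=-\check c(v_j)/2$. Therefore $\|Bc\|_\infty^2\ge\|c\|_1/8$. ∎

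### 2. Passing to independent phases

Set $N=8q^2$. For $c\in\Lambda_{2N}$, the spreading property gives two implications:

- **(a)** If $Bc=0$, then $c=0$. In particular, $B$ is injective on $\Lambda_N$.
- **(b)** If $\|Bc\|_\infty\le q$, then $c\in\Lambda_N$.

The $2^r$ phases $b(x)\cdot\theta$ are functions of only $m$ angles. The next lemma shows that the part of $f$ of low degree in these phases stays bounded when they are replaced by arbitrary, unrelated values.

**Lemma D.1.** If $D$ is $q$-spreading and $f$ is a $q$-use loss, then
$$\tilde f(\phi)=\sum_{c\in\Lambda_N}\hat f(Bc)\,e^{ic\cdot\phi}$$
is real and satisfies $|\tilde f(\phi)|\le1$ for every $\phi\in\mathbb R^{2^r}$.

*Proof.* Take $\psi_k$ and $M$ from Lemma A.1. On $\{0,\dots,q\}^m$, write $k\sim k'$ if $k-k'\in B\Lambda_N$. This relation is reflexive and symmetric.

For transitivity, let $k-k'=Bc$ and $k'-k''=Bc'$ with $c,c'\in\Lambda_N$. Then $c+c'\in\Lambda_{2N}$, and $\|B(c+c')\|_\infty=\|k-k''\|_\infty\le q$. By (b), $c+c'\in\Lambda_N$.

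Choose a representative $k_E$ of each equivalence class $E$. Write each $k\in E$ as $k_E+Bc(k)$ with $c(k)\in\Lambda_N$. If $k\sim k'$, then (b) and (a) show that $c(k)-c(k')$ is the unique element of $\Lambda_N$ that $B$ maps to $k-k'$.

Introduce orthonormal labels $|E\rangle$ and set
$$|\tilde\Psi(\phi)\rangle=\sum_E|E\rangle\otimes\sum_{k\in E}e^{ic(k)\cdot\phi}|\psi_k\rangle .$$
For any operator $H$,
$$\langle\tilde\Psi|I\otimes H|\tilde\Psi\rangle=\sum_{k\sim k'}e^{i(c(k)-c(k'))\cdot\phi}\langle\psi_{k'}|H|\psi_k\rangle=\sum_{c\in\Lambda_N}e^{ic\cdot\phi}\sum_{k-k'=Bc}\langle\psi_{k'}|H|\psi_k\rangle .$$
The last inner sum is the Fourier coefficient of $\langle\Psi(\theta)|H|\Psi(\theta)\rangle$ at $Bc$.

For $H=I$ that function is identically 1. By (a), only $c=0$ contributes, so $\tilde\Psi(\phi)$ is a unit vector. For $H=M$ the expression equals $\tilde f(\phi)$, which therefore lies in $[-1,1]$. ∎

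### 3. Bounding the quadratic part

Define a Hermitian matrix by $F_{xy}=\hat f(b(x)-b(y))$ for $x\ne y$, and $F_{xx}=0$.

**Lemma D.2.** For any vectors $u_x,w_y$ in a complex Hilbert space,
$$\Big|\sum_{x,y}F_{xy}\langle u_x,w_y\rangle\Big|\le\tfrac32N^2\max_x\|u_x\|\max_y\|w_y\| .$$

*Proof.* For $|\zeta|\le1$, the Poisson kernel (a point mass if $|\zeta|=1$) gives a random angle $\phi$ with $\mathbb Ee^{il\phi}=\zeta^l$ for all integers $l\ge0$.

Fix complex numbers $|z_x|\le1$ and a real $t\in[-1,1]$. Draw the $\phi_x$ independently in this way, with $\zeta=tz_x$. Then $h(t)=\mathbb E\tilde f(\phi)$ is a real polynomial in $t$, in which the term indexed by $c$ has degree $\|c\|_1\le N$. By Lemma D.1, $|h|\le1$ on $[-1,1]$.

The elements of $\Lambda_N$ with $\|c\|_1=2$ are the vectors $e_x-e_y$ with $x\neq y$. So the coefficient of $t^2$ in $h$ is
$$\mathcal Q(z)=\sum_{x,y}F_{xy}z_x\bar z_y .$$
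Bernstein's inequality states that a trigonometric polynomial $g$ of degree at most $N$ satisfies $\|g'\|_\infty\le N\|g\|_\infty$. Applying it twice to $g(s)=h(\sin s)$ gives $|h''(0)|=|g''(0)|\le N^2$. Hence $|\mathcal Q(z)|\le N^2/2$.

For $|z_x|,|z'_y|\le1$, polarization gives
$$\operatorname{Re}\sum_{x,y}F_{xy}z_x\bar z'_y=\mathcal Q\Big(\frac{z+z'}2\Big)-\mathcal Q\Big(\frac{z-z'}2\Big)\le N^2 .$$
Multiplying $z'$ by a phase gives the same bound for the modulus.

Grothendieck's inequality extends such a bound from scalars of modulus at most 1 to vectors of norm at most 1, at the cost of a factor $K_G^{\mathbb C}<3/2$ [17]. ∎

### 4. Completing the proof

We have
$$L(\theta)=\sum_{x,y}O_{xy}\rho_{yx}\,e^{i(b(y)-b(x))\cdot\theta}.$$
By (a), the terms with $x\ne y$ have nonzero frequency. Therefore
$$\operatorname{Cov}(f,L)=\sum_{x,y}F_{xy}O_{xy}\rho_{yx}.$$
Choose $u_x=|x\rangle\otimes\overline{\sqrt\rho\,|x\rangle}$ and $w_y=O|y\rangle\otimes\overline{\sqrt\rho\,|y\rangle}$, where the bar denotes entrywise conjugation. Then
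$$\langle u_x,w_y\rangle=O_{xy}\rho_{yx},\qquad\|u_x\|=\sqrt{\rho_{xx}},\qquad\|w_y\|\le\|O\|\sqrt{\rho_{yy}} .$$
Lemma D.2 gives the covariance bound, since $\frac32N^2=96q^4$.

Now let $\rho=|+\rangle\langle+|^{\otimes r}$ and $O=X_1$. Then $L$ is the value at $\phi_x=b(x)\cdot\theta$ of
$$g(\phi)=2^{1-r}\sum_{x:\,x_1=0}\cos(\phi_{x\oplus e_1}-\phi_x).$$
The first four powers of $g$ have frequencies in $\Lambda_8\subset\Lambda_{2N}$. By (a), the first four moments of $L$ equal those of $g$ at independent uniform $\phi_x$.

Under that distribution the $2^{r-1}$ cosines are independent, each with mean 0, variance $1/2$ and kurtosis $3/2$. Thus $\mathbb EL=0$, $\operatorname{Var}L=2^{-r}$ and $\kappa\le3$. Finally $\rho_{xx}=2^{-r}$, so the gain is at most $96q^4$ and $\mathcal A_q(L)\le96^2q^82^{-r}$. ∎

## Appendix E: Proof of Theorem 4

For the angle $\theta_j$, take $q=q_j$ qubits and let $|k\rangle=|1^k0^{q-k}\rangle$. Prepare
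$$\sum_{k=0}^q\alpha_k|k\rangle,\qquad\alpha_k=\sqrt{\tfrac2{q+2}}\,\sin\tfrac{\pi(k+1)}{q+2},$$
and apply $R_Z(\theta_j)$ to every qubit. Measure the POVM $|e_s\rangle\langle e_s|\,ds/2\pi$ on the span of the $|k\rangle$, where $|e_s\rangle=\sum_ke^{iks}|k\rangle$.

The outcome is $\hat\theta_j=\theta_j+\xi_j$. The error $\xi_j$ is independent of $\theta$ and has density $|\sum_k\alpha_ke^{ik\xi}|^2/2\pi$. Consequently
$$\mathbb Ee^{\pm i\xi_j}=\sum_{k=0}^{q_j-1}\alpha_k\alpha_{k+1}=\cos\frac\pi{q_j+2}=:\lambda_j .$$
The probes act on disjoint qubits, so they can be run in any order.

Let $\ell=L-\mathbb EL$ and $g(\hat\theta)=\mathbb E[\ell(\theta)\mid\hat\theta]$. The estimate $\hat\theta$ is uniform and independent of $\xi$. Since $\ell$ has degree at most 1 in each angle, $g$ is obtained by multiplying each Fourier coefficient of $\ell$ by a number in $[\lambda,1]$, where $\lambda=\prod_j\lambda_j$. So $\|g\|_2\ge\lambda\|\ell\|_2$. Jensen's inequality gives $\|g\|_4\le\|\ell\|_4$.

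The circuit outputs $\operatorname{sign}g(\hat\theta)$. Integrating this sign against the POVM gives a fixed observable of norm at most 1, so its expectation $f$ is an admissible loss. By Hölder's inequality,
$$\operatorname{Cov}(f,L)=\|g\|_1\ge\frac{\|g\|_2^3}{\|g\|_4^2}\ge\frac{\lambda^3\|\ell\|_2}{\sqrt\kappa}.$$
Hence $\mathcal A(f,L)\ge\lambda^6/\kappa$. To finish, use $\cos t\ge e^{-2t^2/3}$ on $[0,\pi/3]$ and $4\pi^2<40$. ∎

*Remark.* For a Pauli observable $O$, one more use of each angle makes this construction as expressive as the original circuit, in the sense of Ref. [5]. Run $\mathcal C(\theta)$ on the system, and rotate a switch qubit by $R_Y(\vartheta)$. If the switch reads 1, replace the system by an eigenstate of $O$ whose eigenvalue is the computed sign. The loss is $\cos^2(\vartheta/2)L+\sin^2(\vartheta/2)f$, and $\vartheta=0$ returns the original output state.

## Appendix F: Proof of Corollary 1

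Set
$$r=\min\Big\{\lfloor n/2\rfloor,\ \Big\lfloor\frac{\lfloor m/2\rfloor}{C_0q^2\log^2(2q)}\Big\rfloor\Big\}.$$
For large $C$, we have $r\ge r_0$ when $q=1$. If $r<r_0$ for the given $q$, then the claimed upper bound exceeds 1 for large $C$, and the circuit for $q=1$ serves. So assume $r\ge r_0$.

By Lemma 1, choose two blocks:

- a $q$-spreading block with $\lfloor m/2\rfloor$ angles on the first $r$ qubits;
- a 1-spreading block with $\lceil m/2\rceil$ angles on the other $n-r$ qubits, which exists because $m\ge Cn$.

Precede both blocks by Hadamard gates, and measure $X_1X_{r+1}$. The loss is a product $L=L_1L_2$ of two independent instances of the example in Theorem 3. So $\mathbb EL=0$, $\operatorname{Var}L=2^{-n}$ and $\kappa\le9$. Theorem 4 gives the lower bound.

When the angles of the second block are fixed, $f$ is a $q$-use loss in the angles of the first. Theorem 3 therefore gives
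$$|\mathbb E[fL_1L_2]|\le96q^42^{-r}\,\mathbb E|L_2|\le96q^42^{-r}\,2^{-(n-r)/2}.$$
Thus $\mathcal A_q(L)\le10^4q^82^{-r}$, which is the upper bound.

Finally, each generator either commutes with the observable or anticommutes with it. In the first case $L$ does not depend on its angle, because all rotations commute. In the second case $L^{(j)}=L$, and (A1) gives $\mathcal A(\partial_jf,\partial_jL)=\mathcal A(f,L)$. ∎
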